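# The Continuum Limit of Higher-Order Hypergraph Learning: Mean Shift, Density Clusters and the Critical Power 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-Order Hypergraph Learning (HOHL) penalizes powers of the Laplacians of the skeleton graphs of a hypergraph. On point clouds, its large-data behavior has been studied only through a multiscale surrogate. We analyze the model itself, on the random geometric hypergraph with hyperedges of all sizes. The skeleta turn out to sweep through the superlevel sets of the sampling density $\rho$. For a constant power $p<3/2$, the energies converge to an average of fractional Neumann energies of these sets. For bounded powers above $3/2$, however large, the rescaled energies converge to a *first-order* energy that sees only variation along the gradient lines of $\rho$. With labels near the modes, HOHL then returns the mean-shift classifier. For the default powers $p_k=k$, we prove that one label per density cluster suffices, in every dimension $d\ge2$ and with no upper bound on the vanishing length-scale.

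## 1. Introduction

This paper determines the large-data behavior of HOHL, a semi-supervised method introduced by Weihs, Bertozzi and Thorpe [1]. The $k$-th skeleton $G^{(k)}$ of a hypergraph joins two vertices when they lie in a common hyperedge of size $k+1$. Let $L^{(k)}$ be its Laplacian and $q+1$ the largest hyperedge size. HOHL propagates labels by minimizing
$$u^\top\sum_{k=1}^q\lambda_k\,(L^{(k)})^{p_k}u,\tag{1.1}$$
with $p_k=k$ by default. On a point cloud, the hyperedges are the sets of points with mutual distances at most $\varepsilon$.

The model was designed to escape the first-order limits that [1] proves for classical hypergraph energies. The central questions are whether it does so, and whether it avoids collapse when labels are scarce. The analysis in [1, 2] replaces $L^{(k)}$ by Laplacians of finitely many graphs with decreasing bandwidths, on the grounds that the skeleta should become more local as $k$ grows. We show that they keep their edge length and instead retreat to regions of higher density. This changes the answers to both questions.

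Our first contribution is the continuum limit for bounded powers. Each skeleton Laplacian approximates a Neumann Laplacian on a set $\{\rho>t\}$. Above the power $3/2$, boundary layers dominate its energy. These layers fill the domain as $t$ varies, and together they produce
$$\int\alpha(x)\,\frac{|\nabla\rho\cdot\nabla u|^2}{|\nabla\rho|}\,dx$$
with an explicit weight $\alpha$. This energy lies outside the Sobolev classification of learning methods in [1]. It transports labels along mean-shift trajectories and not across them.

Our second contribution is a consistency theorem for (1.1) with $p_k=k$ and finitely many labels. Above the highest density level at which two different labels are connected, the minimizer is constant on every density cluster, up to a super-exponentially small error. The proof rests on a joint spectral gap. Large skeleta have many slowly varying modes, but a function that is slowly varying for all skeleta at once must be locally constant.

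Section 2 reviews related work and tools. Section 3 states the results, Section 4 proves them, and Section 5 concludes. Two probabilistic lemmas are proved in Appendix A.

## 2. Background

### 2.1. Related works

**Continuum limits for graphs and hypergraphs.** We use the variational framework of [3]. Collapse thresholds for $p$-Laplacian learning are found in [4]. Powers of a single graph Laplacian were proposed in [5] and analyzed in [6, 7]. The surrogate of [1, 2] is the multiscale model of [8]. Limits of first-order hypergraph regularizers are obtained in [1, 9]. To our knowledge, no limit of (1.1) itself is known.

**Density clusters.** Hartigan [10] defined clusters as components of $\{\rho>t\}$, and Rigollet [11] formalized the semi-supervised cluster assumption in these terms. The partition into basins of the gradient flow of $\rho$ is due to Fukunaga and Hostetler [12]. Pelletier and Pudlo [13] study the Laplacian on one estimated level set at fixed bandwidth. Arias-Castro, Coda and Qiao [14] recover the basins by hill-climbing on vertex degrees. Those algorithms use a density estimate by design, whereas here the same structures emerge from a quadratic energy.

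**Technical background.** Proposition 3.1 is a local version of the law of large numbers for the clique number [15, Chapter 6]. Edge clique numbers are studied in [16]. Graph Laplacians are known to detect normal derivatives at a boundary [17]. The value $3/2$ is the order at which the Neumann condition enters the domain of a fractional power [18]. What is new here is the analysis of all levels at once.

### 2.2. The $\mathrm{TL}^2$ space and $\Gamma$-convergence

Let $\mu_n$ be the empirical measure of a sample from $\mu$. Functions $u_n\in L^2(\mu_n)$ converge *weakly* to $u\in L^2(\mu)$ if their norms are bounded and $\int u_n\phi\,d\mu_n\to\int u\phi\,d\mu$ for all continuous $\phi$. They converge *strongly* if the norms also converge to $\|u\|_{L^2(\mu)}$. Strong convergence is the $\mathrm{TL}^2$ convergence of [3].

Functionals $F_n$ *Mosco-converge* to $F$ if two conditions hold:

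1. $\liminf F_n(u_n)\ge F(u)$ whenever $u_n\to u$ weakly.
2. Every $u$ is the strong limit of some $u_n$ with $F_n(u_n)\to F(u)$.

This implies $\Gamma$-convergence in $\mathrm{TL}^2$. If closed nonnegative quadratic forms Mosco-converge, their operators satisfy $f(H_n)u_n\to f(H)u$ strongly, for every $f\in C_c([0,\infty))$ and every strongly convergent $u_n\to u$ [19, Theorem 2.4].

### 2.3. Convex sets

Let $B$ be the closed unit ball and $v_d=|\tfrac12B|$. We use three classical facts.

- **(C1)** A compact convex set of diameter at most $1$ has volume at most $v_d$, with equality only for balls [20].
- **(C2)** Every set of diameter at most $1$ lies in a convex body $W$ of constant width $1$. Thus $\operatorname{diam}W=1$ and $W-W=B$ [20].
- **(C3)** The convex subsets of a fixed cube are covered by $\exp(C\delta^{-(d-1)/2})$ brackets $S^-\subset S\subset S^+$ with $|S^+\setminus S^-|\le\delta$ [21, Corollary 2.7.9].

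## 3. Main results

### 3.1. Hypergraph setting

The hyperedges are all subsets of $\Omega_n=\{x_1,\dots,x_n\}$ of diameter at most $\varepsilon$. This is the hypergraph of [1] with kernel $\mathbf 1_{[0,1]}$, and its skeleta are unweighted. For $x,y\in\Omega_n$ with $|x-y|\le\varepsilon$, let $\kappa(x,y)+1$ be the largest size of a hyperedge containing both. Then $\{x,y\}$ is an edge of $G^{(k)}$ exactly when $\kappa(x,y)\ge k$. Set
$$m=v_dn\varepsilon^d,\qquad t_k=\frac km,\qquad A_k=\frac{L^{(k)}}{n\varepsilon^d},\qquad\Delta_k=\frac{A_k}{\varepsilon^2},\qquad\bar\sigma=\int_Bz_d^2\,dz.$$
Discrete norms and inner products are those of $L^2(\mu_n)$. Constants $c,C>0$ do not depend on $n$.

### 3.2. Assumptions

We always assume S.1, M.1 and D.1.

- **S.1** $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$.
- **M.1** The density $\rho$ of $\mu$ is smooth and positive, and its critical points are nondegenerate.
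- **D.1** The points $x_i$ are independent samples from $\mu$.

The length-scale $\varepsilon=\varepsilon_n\to0$ satisfies one of the following.

- **L.1** $n\varepsilon^{d+4}/\log n\to\infty$.
- **L.2** $n\varepsilon^{2d+3}\to\infty$.

Assumption L.2 implies L.1, which is the lower bound in the well-posedness theorem for the surrogate in [1].

We write $Z$ for the finite set of critical points and $\nu=\nabla\rho/|\nabla\rho|$. The class $\mathcal C$ consists of the smooth functions that are constant near each point of $Z$. A *trajectory* is an integral curve of $\nabla\rho$, and a *mode* is a local maximum of $\rho$.

### 3.3. Variational problems

Let $\lambda$ and $p$ be positive continuous functions on $[0,\infty)$. We consider three instances of (1.1):
$$\begin{aligned}
\mathcal H_n(u)&=\frac1m\sum_{k=1}^q\lambda(t_k)\langle u,\Delta_k^pu\rangle&&(p\text{ constant}),\\
\mathcal E_n(u)&=\frac1{m\varepsilon^3}\sum_{k=1}^q\lambda(t_k)\langle u,A_k^{p(t_k)}u\rangle,\\
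\mathcal J_n(u)&=\sum_{k=1}^q\lambda_k\langle u,(D_nA_k)^ku\rangle.
\end{aligned}$$
For constant $p$ we have $\mathcal E_n=\varepsilon^{2p-3}\mathcal H_n$.

In $\mathcal J_n$ we assume $D_n\to\infty$ and $C^{-k}\le\lambda_k\le C^k$. This covers the coefficients $1$, $k$ and $k^2$ tested in [1]. The choice $D_n=n\varepsilon^d$ gives unnormalized Laplacians, and $D_n=2/(\bar\sigma\varepsilon^2)$ gives the usual normalization.

For a regular value $t$ of $\rho$, let $\Delta_{[t]}$ be the operator on $L^2(\mu)$ of the form
$$\mathcal D_t(u)=\frac{\bar\sigma}2\int_{\{\rho>t\}}|\nabla u|^2\rho^2\,dx.$$
It is a weighted Neumann Laplacian on $\{\rho>t\}$ and vanishes outside this set. The first continuum energy is
$$\mathcal H_\infty(u)=\int_0^{\max\rho}\lambda(t)\,\|\Delta_{[t]}^{p/2}u\|_{L^2(\mu)}^2\,dt.$$

The second involves a boundary-layer constant. For $z\in B$, let
$$h(z)=\max\{w_d:\ |w|\le\tfrac12,\ |w-z|\le\tfrac12\}.$$
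For $s\in\mathbb R$, define
$$\mathcal Bf(s)=\int_B\mathbf 1_{\{s+h(z)\ge0\}}\big(f(s)-f(s+z_d)\big)\,dz,\qquad g(s)=-\int_B\mathbf 1_{\{s+h(z)\ge0\}}\,z_d\,dz.$$
Since $h(z)=z_d+h(-z)$, the operator $\mathcal B$ is bounded, symmetric and nonnegative on $L^2(\mathbb R)$. The same identity gives $\int g=-\bar\sigma/2$.

The function $g$ is supported in $[-\frac12,\frac12]$. Elements of $\ker\mathcal B$ are constant, hence zero, on $(-\frac12,\infty)$. So the spectral measure $\gamma$ of $g$ is nonzero and has no atom at $0$. Put $\sigma_p=\int s^{p-2}\,d\gamma(s)>0$ and
$$\mathcal E_\infty(u)=\int_\Omega\alpha\,\frac{|\nabla\rho\cdot\nabla u|^2}{|\nabla\rho|}\,dx,\qquad\alpha=\lambda(\rho)\,\sigma_{p(\rho)}\,\rho^{\,p(\rho)+1}.$$
Here $\nabla\rho\cdot\nabla u$ is a distribution on $\Omega\setminus Z$, and $\mathcal E_\infty(u)=\infty$ if it is not a function. For a smooth weight $\beta$, the associated operator is
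$$\mathcal L_\beta\phi=-\frac1\rho\operatorname{div}\Big(\beta\,\frac{\nabla\rho\cdot\nabla\phi}{|\nabla\rho|}\,\nabla\rho\Big).$$

### 3.4. Theorem statements

**Proposition 3.1 (Skeleta are superlevel graphs).** *Assume L.1. Almost surely,*
$$\max_{x,y\in\Omega_n,\ |x-y|\le\varepsilon}\big|\kappa(x,y)/m-\rho(x)\big|\to0.$$
*In particular $q/m\to\max\rho$.*

Thus $G^{(k)}$ is approximately the full $\varepsilon$-graph on $\{\rho>t_k\}$. For each fixed $k$ it eventually equals $G^{(1)}$, so the hierarchy is carried by hyperedges of size comparable to $m$.

#### 3.4.1. Bounded powers

**Theorem 3.2 (Pointwise consistency).** *Assume L.2. Let $j\ge2$ be an integer, $Q$ a polynomial and $\phi\in\mathcal C$. Almost surely,*
$$\Big\|\frac1{m\varepsilon^3}\sum_kQ(t_k)A_k^j\phi-\mathcal L_\beta\phi\Big\|\to0,\qquad\beta=\sigma_jQ(\rho)\rho^{j+1}.$$

**Theorem 3.3 (Continuum limit of HOHL).** *Assume L.2. The following hold almost surely.*

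1. *(Subcritical case) If $p<3/2$ is constant, then $\mathcal H_n$ Mosco-converges to $\mathcal H_\infty$. This energy is finite exactly on $W^{p,2}(\Omega)$.*
2. *(Supercritical case) If $p(t)>3/2$ for all $t$, then $\alpha$ is finite and $\mathcal E_n$ Mosco-converges to $\mathcal E_\infty$.*

So raising the power beyond $3/2$ changes only the weight in a first-order energy. We draw two consequences.

For the first, let $\bar x_i$ be the modes and $U_i$ their basins of attraction. Choose classes $\varsigma_i\in\{\pm1\}$ and arbitrarily small balls $O_i\subset U_i$ centered at the modes. Following [22], encode unlabeled points by $0$, so that the data are $y=\sum_i\varsigma_i\mathbf 1_{O_i}$.

**Corollary 3.4 (HOHL computes mean shift).** *In the setting of Theorem 3.3(2), fix $\tau>0$ and let $u_n$ minimize $\|u-y\|^2+\tau\mathcal E_n(u)$. Almost surely,*
$$\frac1n\sum_i\#\{x\in\Omega_n\cap U_i:\ \operatorname{sign}u_n(x)\ne\varsigma_i\}\to0.$$

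The limiting decision boundary does not depend on $\tau$, $\lambda$, $p$ or the sizes of the balls.

Now fix $N$ labels $y_1,\dots,y_N$, not all equal, and impose the constraints $u(x_i)=y_i$ for $i\le N$.

**Corollary 3.5 (Bounded powers do not interpolate).** *In the setting of Theorem 3.3(2), almost surely every weak cluster point of the constrained minimizers of $\mathcal E_n$ is constant along almost every trajectory. If it is continuous, it is constant.*

This holds however large $p$ is compared with $d$. Powers of a single Laplacian behave differently: for large $p$ and suitable $\varepsilon$ they do produce continuous interpolants [7].

#### 3.4.2. The default powers

Let $t_*$ be the supremum of the levels $t$ at which some component of $\{\rho>t\}$ contains two differently labeled points.

**Theorem 3.6 (One label per cluster suffices).** *Assume L.1, and let $u_n$ be the constrained minimizer of $\mathcal J_n$. Almost surely, for every $t>t_*$ and every component $U$ of $\{\rho>t\}$,*
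$$\max_{x,x'\in U\cap\Omega_n}|u_n(x)-u_n(x')|\le D_n^{-(t-t_*-o(1))\,m/2}.$$
*In particular, if $U$ contains a labeled point $x_i$, then $u_n\to y_i$ uniformly on $U\cap\Omega_n$.*

The length-scale may tend to zero arbitrarily slowly, and no parameter has to be adapted to the dimension. Under the cluster assumption of [11], a single label in each cluster eventually classifies every sample point in the clusters correctly.

## 4. Proofs

We use countably many test functions, chosen dense where needed, so that all almost sure statements hold on one event. Throughout, $n$ is large.

### 4.1. Structure of the skeleta

For $|x-y|\le\varepsilon$, let $K_\varepsilon(x,y)$ be the maximum of $\mu(S)/(v_d\varepsilon^d)$ over compact convex sets $S\ni x,y$ of diameter at most $\varepsilon$.

*Proof of Proposition 3.1.* Taking convex hulls preserves diameters. Hence $\kappa(x,y)+1$ is the maximum of $n\mu_n(S)$ over the same sets. By Lemma A.1(a), uniformly in $x$ and $y$,
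$$\kappa/m=K_\varepsilon+o(1)\ \text{ under L.1},\qquad\kappa/m=K_\varepsilon+o(\varepsilon^2)\ \text{ under L.2}.\tag{4.1}$$
The ball of diameter $\varepsilon$ centered at the midpoint of $x$ and $y$ is admissible. With (C1), this gives $K_\varepsilon(x,y)=\rho(x)+O(\varepsilon)$. ∎

We need two more terms of this expansion. Fix $x$ and put $\zeta=\nabla\log\rho(x)$. For $a,b\in\mathbb R^d$ with $|a-b|\le1$, define
$$\ell(a,b)=\frac1\varepsilon\log\max_S\frac1{v_d}\int_Se^{\varepsilon\zeta\cdot w}\,dw,$$
where $S\ni a,b$ is compact and convex with diameter at most $1$. This function is invariant under orthogonal maps fixing $\zeta$, and
$$\ell(a,b)=\ell(b,a),\qquad\ell(a+w,b+w)=\ell(a,b)+\zeta\cdot w.\tag{4.2}$$
Let $\mathbf c(a,b)$ maximize $\zeta\cdot w$ over the lens $(a+\frac12B)\cap(b+\frac12B)$. It is unique when $\zeta\ne0$.

**Lemma 4.1 (Expansion of the clique number).** *For bounded $a,b$,*
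$$\log K_\varepsilon(x+\varepsilon a,x+\varepsilon b)=\log\rho(x)+\varepsilon\ell(a,b)+\varepsilon^2r(a,b),$$
*with $\ell$ and $r$ uniformly bounded. If $x\notin Z$, then $\ell(a,b)\to\zeta\cdot\mathbf c(a,b)$ as $\varepsilon\to0$. Moreover $r(a,b)$ converges to a limit depending only on $x$ and $\mathbf c(a,b)$.*

*Proof.* With $H=\nabla^2\log\rho(x)$,
$$\rho(x+\varepsilon w)=\rho(x)e^{\varepsilon\zeta\cdot w}\big(1+\tfrac{\varepsilon^2}2w^\top Hw+O(\varepsilon^3)\big).$$
Take a maximizer for $K_\varepsilon$, rescaled, and a maximizer for $\ell$. Up to $O(\varepsilon)$, the number $r$ lies between the averages of $\frac12w^\top Hw$ over these two sets.

Let $S$ be either of them and $\mathbf c_S$ its centroid. Comparison with the ball $\mathbf c(a,b)+\frac12B$ gives
$$\log(|S|/v_d)+\varepsilon\zeta\cdot\mathbf c_S\ge\varepsilon\zeta\cdot\mathbf c(a,b)-C\varepsilon^2.$$
By (C1), $|S|\to v_d$, and every Hausdorff limit of $S$ is a ball of diameter $1$ containing $a$ and $b$. Its center lies in the lens and maximizes $\zeta\cdot w$ there. If $\zeta\neq0$, Blaschke's selection theorem therefore gives $S\to\mathbf c(a,b)+\frac12B$. Both limits follow. ∎

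### 4.2. Pointwise convergence

*Proof of Theorem 3.2.* **Step 1: removing the randomness.** Define symmetric operators on $L^2(\mu)$ by
$$\bar A_tf(x)=\varepsilon^{-d}\int_{|y-x|\le\varepsilon}\mathbf 1_{\{K_\varepsilon(x,y)\ge t\}}\big(f(x)-f(y)\big)\,d\mu(y).$$
Let $I_\varepsilon=\int_0^\infty Q(t)\bar A_t^j\phi\,dt$ and $\Lambda(s)=\int_0^{e^s}Q(t)\,dt$. For $\omega\in\{0,1\}^{j-1}$ and $z\in B^j$, put
$$a_1=0,\qquad b_i=a_i+z_i,\qquad a_{i+1}=a_i+\omega_iz_i.$$
Expanding the power and integrating in $t$ gives
$$I_\varepsilon(x)=\sum_\omega(-1)^{|\omega|}\int_{B^j}\Lambda\Big(\min_i\log K_\varepsilon(x+\varepsilon a_i,x+\varepsilon b_i)\Big)\,\Phi\,dz,\tag{4.3}$$
where
$$\Phi=\big(\phi(x+\varepsilon a_j)-\phi(x+\varepsilon b_j)\big)\prod_i\rho(x+\varepsilon b_i).$$
The discrete sum has the same expansion, with $\mu_n$ for $\mu$, with $\kappa/m$ for $K_\varepsilon$, and with a Riemann sum for $\Lambda$. Every term contains a difference of $\phi$ of size $O(\varepsilon)$. By (4.1) and Lemma A.1(b),
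$$\frac1m\sum_kQ(t_k)A_k^j\phi=I_\varepsilon+o(\varepsilon^3)\quad\text{uniformly on }\Omega_n.$$
It suffices to show that $\varepsilon^{-3}I_\varepsilon\to\mathcal L_\beta\phi$ boundedly and almost everywhere. Hoeffding's inequality then transfers the convergence from $L^2(\mu)$ to $L^2(\mu_n)$.

**Step 2: existence of the limit.** By Lemma 4.1, the minimum in (4.3) equals $\log\rho(x)+\varepsilon\ell_*+\varepsilon^2r_*$, where $\ell_*=\min_i\ell(a_i,b_i)$ and $r_*$ is bounded.

We claim that $r_*$ converges for $x\notin Z$ and almost every $z$. Indeed, $r_*$ lies between the values $r(a_i,b_i)$ at the indices attaining the two minima. For small $\varepsilon$, both indices minimize $\zeta\cdot\mathbf c(a_i,b_i)$. So it is enough to show that, for almost every $z$, equal values $\zeta\cdot\mathbf c(a_i,b_i)$ force equal centers.

For fixed $z$, these values are the support functions of the lenses at $\zeta$, and the centers are their gradients. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Thus the assertion holds for almost every $\zeta$. By Fubini's theorem, rotation invariance and homogeneity in $\zeta$, it holds for every $\zeta\ne0$ and almost every $z$. This proves the claim.

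Taylor expansion of $\Lambda$ and $\Phi$ now gives
$$I_\varepsilon=\Lambda(\log\rho)\,\bar A_0^j\phi-\varepsilon^2\Lambda'(\log\rho)\,\rho^j\,\nabla\phi\cdot\mathbf b+\varepsilon^3R_\varepsilon,\qquad\mathbf b=\sum_\omega(-1)^{|\omega|}\int_{B^j}\ell_*z_j\,dz.$$
Here $R_\varepsilon$ is uniformly bounded and converges off $Z$. The first term is $O(\varepsilon^4)$, because $j\ge2$ and $\|\bar A_0\phi\|_{C^2}\le C\varepsilon^2$.

We show that $\mathbf b=0$. Consider the operator on $\mathbb R^d$
$$T_sf(a)=\int_B\mathbf 1_{\{\ell(a,a+z)\ge s\}}\big(f(a)-f(a+z)\big)\,dz,$$
and a linear function $f(a)=e\cdot a$. By (4.2), $T_s^if(a)=F_i(s-\zeta\cdot a)$, where
$$F_1(s)=-\int_B\mathbf 1_{\{\ell(0,z)\ge s\}}\,e\cdot z\,dz,\qquad F_{i+1}(s)=\int_B\mathbf 1_{\{\ell(0,z)\ge s\}}\big(F_i(s)-F_i(s-\zeta\cdot z)\big)\,dz.$$
These functions are bounded and compactly supported. Expanding as in (4.3) gives $\int F_j=-e\cdot\mathbf b$. On the other hand, $\ell(0,z)-\zeta\cdot z=\ell(0,-z)$ by (4.2). Hence
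$$\int F_j=\int_B\int_{\ell(0,-z)}^{\ell(0,z)}F_{j-1}(s)\,ds\,dz=0,$$
since the inner integral is odd in $z$. So $\varepsilon^{-3}I_\varepsilon$ is bounded and converges off $Z$.

**Step 3: identification.** For smooth $\psi$,
$$\int\psi I_\varepsilon\,d\mu=\iint Q(t)\,\bar A_t\psi(x)\,\bar A_t^{j-1}\phi(x)\,dt\,d\mu(x).$$
The integrand vanishes for $t>\rho(x)+C\varepsilon$. It is $O(\varepsilon^4)$ for $t<\rho(x)-C\varepsilon$, and $O(\varepsilon^2)$ in between.

For $x\notin Z$, substitute $t=\rho(x)-\varepsilon|\nabla\rho(x)|s$ and take coordinates with $\nu=e_d$. By Lemma 4.1, the indicator of the edge $(x+\varepsilon a,x+\varepsilon(a+z))$ tends almost everywhere to $\mathbf 1_{\{s+a_d+h(z)\ge0\}}$. Tangential derivatives drop out by symmetry, so
$$\varepsilon^{-1}\bar A_t^i\phi(x)\to\rho^i\,\partial_\nu\phi\,(\mathcal B^{i-1}g)(s).$$
The same holds for $\psi$. Dominated convergence yields
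$$\varepsilon^{-3}\int\psi I_\varepsilon\,d\mu\to\langle g,\mathcal B^{j-2}g\rangle\int Q(\rho)\rho^{j+1}|\nabla\rho|\,\partial_\nu\psi\,\partial_\nu\phi\,dx=\int\psi\,\mathcal L_\beta\phi\,d\mu.\qquad∎$$

### 4.3. A spectral tail bound

The next estimate is the source of the exponent $3/2$.

**Lemma 4.2 (Spectral tail).** *Assume L.2 and let $\phi\in\mathcal C$. For all $s>0$,*
$$\frac1m\sum_{k\le q}\|\mathbf 1_{[s,\infty)}(A_k)\phi\|^2\le C\varepsilon^3s^{-3/2}.$$

*Proof.* The $A_k$ are uniformly bounded, so we may assume $\varepsilon^2\le s\le C$. Put $\delta=\varepsilon/\sqrt s\in[c\varepsilon,1]$. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=0$ and $\chi'(0)=1$, and define
$$\eta_k=\delta\,\frac{\nabla\rho\cdot\nabla\phi}{|\nabla\rho|^2}\,\chi\Big(\frac{\rho-t_k}\delta\Big),\qquad\phi_k=\phi-\eta_k.$$
For each $x$, at most $Cm\delta$ levels satisfy $|\rho(x)-t_k|\le C\delta$. Hence $\frac1m\sum_k\eta_k(x)^2\le C\delta^3$. We claim that
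$$\frac1m\sum_k|A_k\phi_k(x)|^2\le C\varepsilon^4/\delta\qquad(x\in\Omega_n).\tag{4.4}$$
The lemma follows, since $\|\mathbf 1_{[s,\infty)}(A_k)\phi\|\le\|\eta_k\|+s^{-1}\|A_k\phi_k\|$.

Let $\mathbf d_k=(n\varepsilon^d)^{-1}\sum_y(y-x)/\varepsilon$, summed over the neighbors of $x$ in $G^{(k)}$. Taylor's theorem gives
$$A_k\phi_k(x)=-\varepsilon\,\mathbf d_k\cdot\nabla\phi_k(x)+O\big(\varepsilon^2+\varepsilon^2\delta^{-1}\mathbf 1_{\{|\rho(x)-t_k|\le C\delta\}}\big).$$
The remainder satisfies (4.4), and $|\nabla\phi_k|\le C$. If $|\rho(x)-t_k|>C\varepsilon$, then by (4.1) $x$ is joined to all or none of the points within distance $\varepsilon$. For those levels $|\mathbf d_k|\le C\varepsilon$, by Lemma A.1(b).

There remain $O(m\varepsilon)$ levels. For these, $\partial_\nu\phi_k(x)=O(\varepsilon/\delta)$ by construction. The normal part of $\mathbf d_k$ thus contributes at most $C\varepsilon^5/\delta^2\le C\varepsilon^4/\delta$.

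For the tangential part, define $\tilde{\mathbf d}_k$ by using $\rho(x)e^{\varepsilon\ell(0,(y-x)/\varepsilon)}$ in place of $\kappa(x,y)/m$. These two quantities differ by $O(\varepsilon^2)$, by (4.1) and Lemma 4.1. Therefore $\frac1m\sum_k|\mathbf d_k-\tilde{\mathbf d}_k|\le C\varepsilon^2$. The new kernel is symmetric about the axis $\nu$, so Lemma A.1(b) bounds the tangential part of $\tilde{\mathbf d}_k$ by $C\varepsilon$. As both vectors are bounded, the tangential contribution is $O(\varepsilon^4)$. ∎

### 4.4. $\Gamma$-convergence in the supercritical case

*Proof of Theorem 3.3(2).* Fix a rectangle $[0,C]^2$ containing all pairs $(t,s)$ that occur below. For a function $F(t,s)$ on it, set
$$\mathcal E_n^F(u)=\frac1{m\varepsilon^3}\sum_k\langle u,F(t_k,A_k)u\rangle,\qquad\alpha_F=\rho\int F(\rho,\rho s)\,s^{-2}\,d\gamma(s).$$
Let $\mathcal E_\infty^F$ be $\mathcal E_\infty$ with weight $\alpha_F$. Our energies correspond to $f(t,s)=\lambda(t)s^{p(t)}$.

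**The limsup inequality.** Let $\phi\in\mathcal C$. Theorem 3.2 gives $\mathcal E_n^F(\phi)\to\mathcal E_\infty^F(\phi)$ when $F$ is a polynomial divisible by $s^2$. By uniform approximation of $F/s^2$, this extends to continuous $F$ vanishing near $s=0$.

Cut $f$ off continuously on $\{s\le\delta\}$. Summing Lemma 4.2 over dyadic intervals shows that this changes $\mathcal E_n(\phi)$ by at most $C\delta^{\min p-3/2}$. Letting $\delta\to0$ gives
$$\mathcal E_n(\phi)\to\mathcal E_\infty(\phi)<\infty.$$
Applied to constant $p$, this shows that $\sigma_p$ is finite, hence continuous, for $p>3/2$. So $\alpha$ is continuous and positive.

It remains to see that $\mathcal C$ is dense in the domain of $\mathcal E_\infty$, for the norm $(\|u\|^2+\mathcal E_\infty(u))^{1/2}$. First truncate $u$ to make it bounded. Next cut it off within distance $\delta$ of $Z$. Since $|\nabla\rho|\le C\delta$ there, the gradient of the cutoff costs $O(\delta^{d-1})$. Finally, use a partition of unity and mollify in coordinates in which $\nabla\rho$ is a constant vector field. A diagonal argument gives recovery sequences.

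**The liminf inequality.** Let $u_n\to u$ weakly, and fix an integer $J>\max p$. The function $\min(fs^{-J},i)$ extends continuously and positively to the rectangle. By the Weierstrass theorem, there are polynomials $P_i$ divisible by $s^J$ with
$$cs^J\le P_i\le f,\qquad P_i\to f\ \text{ pointwise}.$$
Fix $P=P_i$ and $\phi\in C_c^\infty(\Omega\setminus Z)$, and put $w_k=(\rho-t_k)\phi$. As $P(t_k,A_k)$ is nonnegative,
$$\mathcal E_n(u_n)\ge\frac1{m\varepsilon^3}\sum_k\Big(2\langle u_n,P(t_k,A_k)w_k\rangle-\langle w_k,P(t_k,A_k)w_k\rangle\Big).$$
Apply Theorem 3.2 to the polynomials $P$, $tP$, $t^2P$ and the functions $\rho\phi$, $\phi$. The vector paired with $u_n$ converges strongly:
$$\frac1{m\varepsilon^3}\sum_kP(t_k,A_k)w_k\to\mathcal L_{\alpha_P}(\rho\phi)-\mathcal L_{\rho\alpha_P}\phi=-\frac1\rho\operatorname{div}\big(\alpha_P|\nabla\rho|\phi\,\nabla\rho\big).$$
The quadratic term tends to
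$$\int\alpha_P\frac{|\nabla\rho\cdot(\nabla(\rho\phi)-\rho\nabla\phi)|^2}{|\nabla\rho|}\,dx=\int\alpha_P|\nabla\rho|^3\phi^2\,dx.$$
Choose $\phi=\psi/(\alpha_P|\nabla\rho|)$ with $\psi\in C_c^\infty(\Omega\setminus Z)$, and let $i\to\infty$. Since $c\le\alpha_{P_i}\to\alpha$,
$$\liminf_n\mathcal E_n(u_n)\ge-2\int u\operatorname{div}(\psi\nabla\rho)\,dx-\int\frac{|\nabla\rho|}\alpha\,\psi^2\,dx.$$
The supremum of the right-hand side over $\psi$ is $\mathcal E_\infty(u)$. ∎

### 4.5. $\Gamma$-convergence in the subcritical case

*Proof of Theorem 3.3(1).* **A single level.** Fix a regular value $t>0$ and let $k=\lceil tm\rceil$. We show that $\langle u,\Delta_ku\rangle$ Mosco-converges to $\mathcal D_t$.

Write $z=(y-x)/\varepsilon$. By Lemma A.1(b), uniformly in $x\in\Omega_n$,
$$\frac1{n\varepsilon^d}\sum_{y:\,|z|\le1}z=\varepsilon\bar\sigma\nabla\rho(x)+o(\varepsilon),\qquad\frac1{n\varepsilon^d}\sum_{y:\,|z|\le1}zz^\top=\bar\sigma\rho(x)I+o(1).$$
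With Proposition 3.1, this gives $\langle\phi,\Delta_k\phi\rangle\to\mathcal D_t(\phi)$ for smooth $\phi$. Such functions form a core for $\mathcal D_t$.

For the lower bound, take a smooth vector field $V$ compactly supported in $\{\rho>t\}$. On each edge, apply $X^2\ge2XY-Y^2$ with $X=(u_n(y)-u_n(x))/\varepsilon$ and $Y=\frac12(V(x)+V(y))\cdot z$. Summation by parts gives, for $u_n\to u$ weakly,
$$\liminf_n\langle u_n,\Delta_ku_n\rangle\ge-\bar\sigma\int u\operatorname{div}(\rho^2V)\,dx-\frac{\bar\sigma}2\int|V|^2\rho^2\,dx.$$
The supremum over $V$ is $\mathcal D_t(u)$.

**Summing the levels.** Let $F\in C_c([0,\infty))$ with $F(s)^2\le s^p$. By Section 2.2 and self-adjointness, $F(\Delta_k)u_n\to F(\Delta_{[t]})u$ weakly whenever $u_n\to u$ weakly. Lower semicontinuity of the norm, followed by $F^2\uparrow s^p$ and Fatou's lemma in $t$, gives the liminf inequality.

For $\phi\in\mathcal C$, the energies with $s^p$ replaced by $F(s)^2$ converge by dominated convergence in $t$. By Lemma 4.2, the spectrum of the $\Delta_k$ above $\beta$ contributes at most $C\beta^{p-3/2}$. Hence $\mathcal H_n(\phi)\to\mathcal H_\infty(\phi)$.

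**The domain.** The levels $t<\min\rho$ show that $\mathcal H_\infty(u)<\infty$ implies $u\in W^{p,2}$. The class $\mathcal C$ is dense in $W^{p,2}$. Indeed, flattening a smooth function within distance $\delta$ of $Z$ is a perturbation that is bounded in $W^{2,2}$ and tends to zero in $L^2$. It therefore remains to prove
$$\mathcal H_\infty(u)\le C\|u\|_{W^{p,2}}^2.\tag{4.5}$$

Let $\beta\ge1$, let $u$ be smooth, and put $\Pi_t=\mathbf 1_{[\beta,2\beta)}(\Delta_{[t]})$ and $w=\Pi_tu$. The divergence theorem for $w^2\nabla\rho$ on $\{\rho>t\}$ gives
$$\int_{\{\rho=t\}}w^2|\nabla\rho|\le C\beta^{1/2}\|w\|^2,$$
with $C$ independent of $t$. By Green's formula and the Cauchy–Schwarz inequality,
$$\beta\|w\|^2\le\mathcal D_t(u,w)\le C\|w\|\bigg(\|u\|_{W^{2,2}}+\beta^{1/4}\Big(\int_{\{\rho=t\}}\frac{|\nabla u|^2}{|\nabla\rho|}\Big)^{1/2}\bigg).$$
The coarea formula then yields
$$\int_0^{\max\rho}\|\Pi_tu\|^2\,dt\le C\beta^{-2}\|u\|_{W^{2,2}}^2+C\beta^{-3/2}\|u\|_{W^{1,2}}^2.$$
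For general $u$, apply this to the Fourier modes with $|\xi|^2\le\beta$, and bound the remaining modes in $L^2$. Multiplying by $\beta^p$ and summing over dyadic $\beta$ gives (4.5), because $p<3/2$. ∎

### 4.6. Proofs of the corollaries

*Proof of Corollary 3.4.* The minimizers are bounded in $L^2(\mu_n)$. By Mosco convergence, they converge weakly to the unique minimizer $u$ of $\|u-y\|^2+\tau\mathcal E_\infty(u)$, and the minimum values converge. Both terms are lower semicontinuous, so $\|u_n-y\|\to\|u-y\|$ and the convergence is strong.

The basins are open and cover $\Omega$ up to a null set. The function $\varsigma=\sum_i\varsigma_i\mathbf 1_{U_i}$ is constant along trajectories, so multiplication by $\varsigma$ preserves $\mathcal E_\infty$. Hence $w=\varsigma u$ is the minimizer for the data $|y|$. Comparing $w$ with $|w|$ shows that $w\ge0$.

Along almost every trajectory, the Euler–Lagrange equation reads
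$$-(\beta_1w')'+\beta_2w=\beta_2|y|,$$
with positive continuous coefficients. Every trajectory in $U_i$ enters $O_i$, so the right-hand side is not identically zero. The strong maximum principle gives $w>0$ on the whole trajectory. Thus $\varsigma u>0$ almost everywhere, and $\mathrm{TL}^2$ convergence gives the claim. ∎

*Proof of Corollary 3.5.* The function equal to $y_i$ at the labeled points and to $0$ elsewhere has energy at most $C/(n\varepsilon^3)\to0$. Every weak cluster point $u$ therefore satisfies $\mathcal E_\infty(u)=0$. If $u$ is continuous, it is constant along every trajectory, so it takes its values in the finite set $u(Z)$. As $\Omega$ is connected, $u$ is constant. ∎

### 4.7. The default powers

We now assume only L.1. Lemma A.2 provides increasing levels $\theta_k=t_k+o(1)$ with gaps $O(1/m)$, for $k$ in
$$\mathcal K=\mathbb N\cap[\tfrac12m\min\rho,\ m(\max\rho+1)].$$
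Call $k\in\mathcal K$ *good* if $\operatorname{dist}(\theta_k,\rho(Z))\ge R\varepsilon^2$, where $R$ is a large constant chosen below. Consecutive good levels $k<k'$ satisfy $\theta_{k'}-\theta_k\le CR\varepsilon^2$.

The idea is that $A_ku$ and $A_{k'}u$ agree outside a thin layer. On such a layer, $A_ku$ obeys a Poincaré inequality with a constant of order one.

**Lemma 4.3 (One step).** *For consecutive good levels $k<k'$ and all $u$,*
$$\|A_ku\|^2\le C\|A_{k'}u\|^2+C\langle u,A_k^3u\rangle.$$

*Proof.* **Step 1: ascending paths.** By Lemma A.1(a), the convex hull $S$ of a hyperedge with at least $k+1$ points has volume at least $c\varepsilon^d$. It therefore contains the ball of radius $16r\varepsilon$ about its centroid $\mathbf c_S$, for a fixed $r\in(0,1/32)$. Put
$$\pi(b)=\rho(b)-(1+r)\varepsilon|\nabla\rho(b)|-C_1\varepsilon^2.$$
Choose $C_1$ so that $\pi(b)\ge\theta_k$ implies $\rho\ge\theta_k+\varepsilon^2$ on $B(b,(1+r)\varepsilon)$. By Lemma A.2(a), every sample point of $B(b,r\varepsilon)$ is then joined in $G^{(k)}$ to all sample points within distance $\varepsilon$.

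From any point there is a unit-speed path $b(s)$, made of finitely many trajectories, that ends at a mode. To construct it, follow the flow, and at a critical point that is not a mode continue along an unstable trajectory.

Nondegeneracy gives $|\nabla\rho|\ge c\operatorname{dist}(\rho,\rho(Z))^{1/2}$. Integrating along the path yields $\rho(b(s))-\rho(b(0))\ge cs^2$. Since $|\nabla\rho|$ is Lipschitz,
$$\pi(b(s))\ge\pi(b(0))+cs^2-C\varepsilon s\ge\pi(b(0))-C_2\varepsilon^2.\tag{4.6}$$

**Step 2: chains of balls.** Let $x$ be a non-isolated vertex of $G^{(k)}$, and let $S$ be the hull of a hyperedge of size $k+1$ containing $x$. All sample points of $S$ are joined to each other. Write $\nabla\rho(\mathbf c_S)=\xi e$ with $\xi\ge0$ and $|e|=1$, and set
$$b_0=\mathbf c_S+8r\varepsilon e,\qquad b_1=\mathbf c_S+(1+6r)\varepsilon e.$$
Then $B(b_0,r\varepsilon)\subset S$. By Taylor's theorem and Lemma A.2(b),
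$$\pi(b_1)\ge\rho(\mathbf c_S)+5r\varepsilon\xi-C\varepsilon^2\ge\theta_k+4r\varepsilon\xi-C\varepsilon^2.$$

We claim that $\pi(b_1)\ge\theta_k+C_2\varepsilon^2$. This is immediate if $\xi\ge C_3\varepsilon$ with $C_3$ large. Otherwise $\mathbf c_S$ lies within $C\varepsilon$ of some $\bar x\in Z$. Then $|\rho(\mathbf c_S)-\rho(\bar x)|\le C\varepsilon^2$, and Lemma A.2(b) gives $\rho(\bar x)\ge\theta_k-C\varepsilon^2$. None of these constants depends on $R$. For $R$ large, goodness forces $\rho(\bar x)\ge\theta_k+R\varepsilon^2$, and the claim follows.

Place further centers $b_2,b_3,\dots$ along the ascending path from $b_1$, at spacing at most $\varepsilon/2$, and put $B_i=B(b_i,r\varepsilon)\cap\Omega_n$. By (4.6), $\pi(b_i)\ge\theta_k$ for all $i\ge1$. So $x$ is joined to all of $B_0$, and $B_{i-1}$ is completely joined to $B_i$. Each $B_i$ has at least $cm$ points.

Call a mode $\bar x$ *low* if $\pi(\bar x)<\theta_{k'}$. Let $V_{\bar x}$ be the set of non-isolated vertices in a small fixed ball about such a mode. By Lemma A.2(b), every non-isolated vertex satisfies
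$$\rho(x)\ge\theta_k-C\varepsilon|\nabla\rho(x)|-C\varepsilon^2.$$
Since $\rho(\bar x)\le\theta_k+C\varepsilon^2$, nondegeneracy gives $V_{\bar x}\subset B(\bar x,C\varepsilon)$. In particular, $V_{\bar x}$ is a union of components of $G^{(k)}$.

We end the chain at an index $J\le C$ as follows.

- If $x\in V_{\bar x}$, the path reaches $\bar x$ within length $C\varepsilon$, and we take $b_J=\bar x$.
- Otherwise a path of length $C\varepsilon$ cannot reach a low mode. By (4.6), we can then take $b_J$ with $\pi(b_J)\ge\theta_{k'}$.

**Step 3: the Poincaré inequality.** Let $f=A_ku$, and let $\bar f(x)$ be the mean of $f$ over the last ball of the chain from $x$. Put $E(y)=\frac1m\sum_{y'\sim y}|f(y)-f(y')|^2$, with neighbors taken in $G^{(k)}$. Comparing successive means along the chain gives
$$|f(x)-\bar f(x)|^2\le CE(x)+\frac Cm\sum_{|y-x|\le C\varepsilon}E(y).$$
Summing over the non-isolated vertices,
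$$\frac1n\sum_x|f(x)-\bar f(x)|^2\le C\langle f,A_kf\rangle.$$

On each $V_{\bar x}$, the function $\bar f$ is constant and $f$ has mean zero. Hence $\sum_{V_{\bar x}}f^2\le\sum_{V_{\bar x}}|f-\bar f|^2$.

For any other non-isolated $x$, the points of $B_J$ have the same neighbors in $G^{(k)}$ and $G^{(k')}$. So $f=A_{k'}u$ on $B_J$, and
$$\bar f(x)^2\le\frac Cm\sum_{|y-x|\le C\varepsilon}|A_{k'}u(y)|^2.$$
Finally, $f$ vanishes at isolated vertices. Adding these estimates proves the lemma. ∎

**Proposition 4.4 (Joint spectral gap).** *For every good level $k$ and all $u$,*
$$\|A_ku\|^2\le C^m\sum_{j\ge k}\langle u,A_j^ju\rangle.$$

*Proof.* For $s\ge0$ we have $Cs^3\le\frac12s^2+C(2C)^{k-3}s^k$. Inserting this in Lemma 4.3 and absorbing the first term gives, with a larger constant,
$$\|A_ku\|^2\le C\|A_{k'}u\|^2+C^k\langle u,A_k^ku\rangle.$$
Iterate over the at most $Cm$ good levels. The last one exceeds $q$, so its Laplacian vanishes. ∎

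*Proof of Theorem 3.6.* Fix a small $\delta>0$. Define $w$ on each component of $\{\rho>t_*+\delta\}$ to be the common label found there, or $0$ if there is none. Outside these components, put $w=y_i$ at labeled points and $w=0$ elsewhere.

By Proposition 3.1, if $t_k\ge t_*+2\delta$ then every edge of $G^{(k)}$ lies within one component. Thus $A_kw=0$ for such $k$, and
$$\mathcal J_n(u_n)\le\mathcal J_n(w)\le C^mD_n^{(t_*+2\delta)m}.$$
Choose a good level $k$ with $t-2\delta\le t_k\le t-\delta$. Proposition 4.4 gives
$$\|A_ku_n\|^2\le C^mD_n^{-k}\mathcal J_n(u_n)\le C^mD_n^{-(t-t_*-4\delta)m}.$$

Every ball of radius $\varepsilon/4$ contains a sample point. By Proposition 3.1, $U\cap\Omega_n$ therefore lies in one component of $G^{(k)}$. The nonzero Laplacian eigenvalues of an unweighted graph on $n$ vertices are at least $n^{-2}$. So the oscillation of $u_n$ on that component is at most $n^C\|A_ku_n\|$.

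Since $\log n=o(m)$ and $D_n\to\infty$, we have $n^CC^m=D_n^{o(m)}$. Letting $\delta\to0$ finishes the proof. ∎

## 5. Conclusion

On geometric data, the skeleta of HOHL form a hierarchy of density levels. Bounded powers give a Sobolev limit below $3/2$ and a diffusion along mean-shift trajectories above it. The default powers recover density clusters from one label each. Thus the model has a regularizing effect that the surrogate does not capture: it enforces the cluster assumption.

Several cases remain open. We do not treat the power $p=3/2$, or profiles $p(t)$ that cross this value. Theorem 3.6 says nothing about points below the level $t_*$. We do not claim that L.1 and L.2 are optimal. Closer to the connectivity threshold the skeleta have rough boundaries, and our arguments do not apply.

## Appendix A. Additional proofs

**Lemma A.1 (Concentration).** *Assume L.1. The following hold almost surely.*

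*(a) Uniformly over convex sets $S$ of diameter at most $2\varepsilon$, we have $|\mu_n(S)-\mu(S)|=o(\varepsilon^d)$. Under L.2, the bound improves to $o(\varepsilon^{d+2})$.*

*(b) Fix $j$. For each $n$, take polynomially many deterministic functions $F:\Omega^{j+1}\to[-1,1]$, each vanishing unless all its arguments lie within $C\varepsilon$ of the first. Uniformly in $F$ and $x\in\Omega_n$,*
$$\int F(x,\cdot)\,d\mu_n^{\otimes j}-\int F(x,\cdot)\,d\mu^{\otimes j}=o(\varepsilon^{jd+2}).$$

*Proof.* (a) Cover $\Omega$ by $C\varepsilon^{-d}$ overlapping cubes of side $C\varepsilon$, and apply (C3) in each. By Bernstein's inequality, a deviation $C\delta\varepsilon^d$ has probability at most
$$C\varepsilon^{-d}\exp\big(C\delta^{-(d-1)/2}-cn\varepsilon^d\delta^2\big).$$
This is summable in $n$ for fixed $\delta$ under L.1. Under L.2 it is summable for $\delta=\delta_0\varepsilon^2$, with any fixed $\delta_0>0$.

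(b) Condition on $x=x_i$ and on the number $M$ of other sample points in $B(x,C\varepsilon)$. Outside an event of probability $2\exp(-c\delta^2n\varepsilon^{d+4})$, the number $M$ equals its mean up to a factor $1+O(\delta\varepsilon^2)$.

Given $M$, these points are independent. The average of $F(x,\cdot)$ over their $j$-tuples changes by $O(1/M)$ when one point changes. Tuples with repeated points, or containing $x$, form a fraction $O(1/M)$. McDiarmid's inequality gives relative accuracy $\delta\varepsilon^2$ with a failure probability of the same form. A union bound and the Borel–Cantelli lemma conclude. ∎

**Lemma A.2 (Sharp levels).** *Assume L.1. There are deterministic increasing numbers $\theta_k=t_k+o(1)$, $k\in\mathcal K$, with gaps $O(1/m)$, such that almost surely for large $n$:*

*(a) If $x\in\Omega_n$ and $\rho\ge\theta_k+\varepsilon^2$ on $B(x,\varepsilon)$, then $x$ is joined in $G^{(k)}$ to every sample point of $B(x,\varepsilon)$.*

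*(b) If $S$ is the convex hull of a hyperedge with at least $k+1$ points, then, uniformly in $S$ and $k$,*
$$\rho(\mathbf c_S)\ge\theta_k-o(1)\,\varepsilon|\nabla\rho(\mathbf c_S)|-C\varepsilon^2.$$

*Proof.* **The homogeneous problem.** Consider a Poisson process of intensity $M$ on $\mathbb R^d$. For $z\in B$, let $X_M(z)$ be the largest size of a subset $Y$ of the process with $\operatorname{diam}(Y\cup\{0,z\})\le1$. Put $F(M)=\mathbb EX_M(0)$.

By (C1), (C3) and the law of large numbers, $F(M)/M\to v_d$. For the same reason, the convex hull $S$ of an optimal $Y\cup\{0\}$ satisfies $\mathbb E|S|\to v_d$.

Let $M'>M$. Thinning gives $F(M)\ge(M/M')F(M')$. Adding an independent process and keeping its points in $S$ gives $F(M')\ge F(M)+(M'-M)\mathbb E|S|$. Hence
$$F(M')-F(M)=(v_d+o(1))(M'-M)\qquad(M'>M\to\infty).\tag{A.1}$$
Define $\theta_k$ by $F(n\varepsilon^d\theta_k)=k$. The stated properties of $\theta_k$ follow.

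The variable $X_M(z)$ depends only on the points in $B$, and changes by at most $1$ when a point is added or removed. Conditioning on the number of points, McDiarmid's inequality and the Poisson tail bound give
$$\mathbb P\big(|X_M(z)-\mathbb EX_M(z)|\ge s\big)\le Ce^{-cs^2/M}\qquad(0\le s\le M).\tag{A.2}$$

Next we show that long edges lie in cliques almost as large as short ones:
$$\mathbb EX_M(z)\ge F(M)-C\sqrt{M\log M}\qquad(z\in B).\tag{A.3}$$
Let $Y$ be optimal for $X_M(0)$. By (C2), $Y\cup\{0\}$ lies in a body $W$ of constant width $1$, and $a\pm z/2\in W$ for some $a\in B$. Put $\delta=1/M$, and choose $a'$ in a fixed $\delta$-net of $B$ with $|a'-a|\le\delta$.

The two points $a'\pm(1+2\delta)z/2$ lie within $2\delta$ of $W$. Together with $Y$, they form a set of diameter at most $1+2\delta$. After translating and rescaling, $X_M(0)$ is thus bounded by the maximum of $CM^d$ variables distributed as $X_{M'}(z)$, where $M'=M(1+2\delta)^d=M+O(1)$. Now (A.2) gives (A.3).

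**Transfer to the sample.** Condition on one or two sample points, and fix $\delta>0$. Outside an event of probability $2e^{-c\delta^2n\varepsilon^4}$, the remaining points can be placed between Poisson processes of intensities $n(1\pm\delta\varepsilon^2)\rho$. Assumption L.1 gives $\sqrt{m\log n}=o(m\varepsilon^2)$. So by (A.2), deviations of order $m\varepsilon^2$ have probability smaller than any power of $n$, and union bounds over points and levels are permitted.

(a) For small $\delta$, the sample in $B(x,\varepsilon)$ contains a homogeneous process of intensity $n(\theta_k+\varepsilon^2/2)$. Hence $\kappa(x,y)\ge X_M((y-x)/\varepsilon)$ with $M=n\varepsilon^d(\theta_k+\varepsilon^2/2)$. By (A.1) and (A.3), the mean of this variable is at least $k+m\varepsilon^2/4$. Apply (A.2).

(b) Fix a sample point $x$ and let $\bar t=\max_{B(x,\varepsilon)}\rho$. We claim that every hyperedge containing $x$, with at least $k+1$ points and hull $S$, satisfies
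$$k+n\int_S(\bar t-\rho)\,dy\le F(n\varepsilon^d\bar t)+C_0m\varepsilon^2.\tag{A.4}$$

To see this, enlarge the sample to a Poisson process of intensity $n(1+\varepsilon^2)\rho$. Add an independent one of intensity $n(1+\varepsilon^2)(\bar t-\rho)$ on $B(x,\varepsilon)$. The union is homogeneous on this ball, with rescaled intensity $M=n\varepsilon^d(1+\varepsilon^2)\bar t$.

Suppose some hyperedge violates (A.4). With conditional probability at least $1/2$, the added process puts at least $n\int_S(\bar t-\rho)-C\sqrt m$ points in $S$. For $C_0$ large, this forces $X_M(0)\ge F(M)+m\varepsilon^2$. So (A.2) proves the claim.

We may assume $\rho(\mathbf c_S)\le\theta_k$. Then (C1) and Lemma A.1(a) give $n|S|=(1+o(1))m$. The mean of $\rho$ on $S$ is $\rho(\mathbf c_S)+O(\varepsilon^2)$. Inserting these facts and (A.1) in (A.4) yields
$$\bar t-\theta_k\ge(1-o(1))\big(\bar t-\rho(\mathbf c_S)\big)-C\varepsilon^2.$$
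Since $0\le\bar t-\rho(\mathbf c_S)\le2\varepsilon|\nabla\rho(\mathbf c_S)|+C\varepsilon^2$, this is (b). ∎
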